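# Minimax Hoeffding-Type Inequalities for Learning with a Right Censored Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability of censoring weighting (IPCW) makes no use of the covariates and responses of censored subjects. We determine what these data are worth. For every bounded class of functions, censoring distribution and sample size, we find, up to universal constants, the best uniform deviation inequality that any estimator can satisfy. One estimator attains it in all cases. It evaluates each function at the end of follow-up for all subjects, and applies Kaplan–Meier weights only to the remainder. It needs no tuning, no knowledge of the censoring distribution, and no positivity assumption. For symmetric classification losses, the resulting empirical risk minimizer is minimax for every class. The usual IPCW minimizer is minimax among rules that discard the covariates and responses of censored subjects, and it can be polynomially slower.

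## 1. Introduction

A uniform concentration inequality states how accurately the expectations of a class of functions can be estimated from a finite sample. It thereby controls empirical risk minimization (ERM) over the class. For complete data, the best accuracy that can be guaranteed for all distributions is, up to constants, the Rademacher complexity of the class plus a Hoeffding term. The sample mean attains it.

When a failure time $T$ is right censored, the sample mean is usually replaced by the IPCW estimator (Stute, 1993; Robins et al., 1994). Goldberg (2019) proved Hoeffding-type and Bernstein-type inequalities for this estimator and applied them to ERM. The learning problem in that paper has an unusual feature. Its loss is $L(Y,f(T,Z))$, so the censored time is an *input* of the predictor, while the response $Y$ and the covariates $Z$ are recorded for everyone. Yet the IPCW risk uses $(Y,Z)$ only when $T$ is observed. This suggests a question. For a given class and censoring distribution, how much do the covariates and responses of censored subjects improve the best possible guarantee, and which estimator achieves the improvement?

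Existing finite-sample results do not answer it. The bounds of Goldberg and Kosorok (2017) and Goldberg (2019) require that the end of follow-up be reached with positive probability. Ausset et al. (2022) allow censoring to depend on the covariates, and give upper bounds for VC-type classes on a region where the survival functions are bounded below. The empirical Bernstein inequality of Cui and Papanicolaou (2026) concerns one survival probability, again under positivity. Bitouzé et al. (1999) need no positivity, but their Kaplan–Meier inequality is for the weighted distribution function. In parametric regression with a censored covariate, it is known that censored subjects can reduce the asymptotic variance, through likelihood methods or augmented weighting (Oakes, 2013; Vazquez et al., 2024). To our knowledge, no earlier work gives matching upper and lower bounds for a general class.

In this paper we give such bounds. The answer is the sum of a censored Rademacher complexity and a modulus of continuity. Both are built from the probability that a censored record tells two subjects apart. The bound is attained by an augmented IPCW estimator whose augmentation term is fixed in advance. The proof writes a stopped Kaplan–Meier error exactly as the conditional expectation of a compensated Poisson integral, which allows an arbitrary class to be handled without entropy conditions.

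Section 2 defines the estimator. Section 3 contains the inequality and its converse, and Section 4 treats ERM. Section 5 lists limitations and open questions. The proofs are collected in the Appendix.

## 2. The Anchored IPCW Estimator

We use a model that covers both the case in which the covariates of censored subjects are available and the case in which they are not. A subject is a triplet $X=(T,Z,V)$ with law $P$ on $\mathcal X=(0,\tau]\times\mathcal Z\times\mathcal V$, where $\mathcal Z$ and $\mathcal V$ are standard Borel spaces. The covariate $Z$ is always recorded. The mark $V$ is recorded only if the failure is observed. Either may be trivial.

Let $C\ge0$ be the censoring time, $U=\min\{T,C\}$, and $\delta=\mathbf 1\{T\le C\}$. The record $O(X,C)$ consists of $(U,\delta,Z)$, together with $V$ when $\delta=1$. We observe $n$ i.i.d. records and make one assumption.

**(A1)** $X$ and $C$ are independent.

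Let $G$ be the survival function of $C$, and put $g(t)=P(C\ge t)$ and $G_\tau=g(\tau)$. Ties are allowed, and $G_\tau$ may be zero. All classes of functions are uniformly bounded and measurable. To avoid measurability questions, they are countable or separable in the sup norm.

Let $N(t)=\#\{i:U_i\ge t\}$, and let $\hat S$ be the Kaplan–Meier estimator of the survival function of $T$. The IPCW estimator of $\mu(f)=E f(X)$ is
$$
\hat\mu_n(f)=\sum_{i=1}^n W_i f(X_i),\qquad W_i=\frac{\delta_i\hat S(U_i-)}{N(U_i)}=\frac{\delta_i}{n\hat G(U_i-)} .
$$
Here $\hat G$ is the Kaplan–Meier estimator of $G$, with failures placed before censorings at ties.

Fix any $v_0\in\mathcal V$. The *anchor* of $x=(t,z,v)$ is $x^*=(\tau,z,v_0)$. It is known for every subject, censored or not. Put $\partial f(x)=f(x)-f(x^*)$. The *anchored IPCW estimator* is
$$
\tilde\mu_n(f)=\frac1n\sum_{i=1}^n f(X_i^*)+\sum_{i=1}^n W_i\,\partial f(X_i). \tag{1}
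$$
It first treats every subject as surviving to $\tau$, and then corrects by IPCW.

Estimators of this form belong to the augmented family of Robins et al. (1994); see also Bang and Tsiatis (2000). There the augmentation term is usually an estimated conditional expectation. What is new here is that the fixed choice $f(X^*)$ is minimax, up to constants, for all classes and all censoring distributions at once.

## 3. Concentration Inequalities

### 3.1. The Censored Complexity of a Class

For $x=(t,z,v)$ and $x'=(t',z',v')$, define
$$
\pi(x,x')=\begin{cases}1,& z\ne z',\\ g(\min\{t,t'\}),& z=z'.\end{cases}
$$
If $x\ne x'$, this is the probability that $O(x,C)\ne O(x',C)$.

A *design* is a finite list of triplets $(a_j,x_j,x_j')$, with repetitions allowed, such that
$$
a_j\ge0,\qquad \sum_j a_j\le1,\qquad n\,a_j\,\pi(x_j,x_j')\le1 .
$$
Thus moving mass $a_j$ from $x_j$ to $x_j'$ changes at most one record on average. With independent uniform signs $\varepsilon_j$, define the *censored Rademacher complexity*
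$$
\mathcal R_n=\mathcal R_n(\mathcal F)=\sup_{\text{designs}}E\sup_{f\in\mathcal F}\Big|\sum_j\varepsilon_ja_j\{f(x_j)-f(x_j')\}\Big| .
$$
In the spirit of Donoho and Liu (1991), define for $u>0$ the modulus
$$
\omega(u)=\sup_{f\in\mathcal F}\sup_{x,x'}|f(x)-f(x')|\min\Big\{1,\sqrt{u/\pi(x,x')}\Big\},
$$
where $u/0=\infty$. Finally, put
$$
r_n(\eta)=r_n(\eta;\mathcal F)=\mathcal R_n+\omega(\eta/n).
$$
These quantities depend on $\mathcal F$ and $G$, but not on $P$. We write $a\asymp b$ when each side is at most a universal constant times the other.

### 3.2. Uniform Hoeffding-Type Inequality

**Theorem 1.** *Assume (A1). For every $\mathcal F$, $G$, $P$, $n\ge1$ and $\eta>0$,*
$$
P\Big(\sup_{f\in\mathcal F}|\tilde\mu_n(f)-\mu(f)|>65\,\mathcal R_n+35\,\omega(\eta/n)\Big)\le4e^{-\eta}.
$$

The proof is in Appendix A.3.

### 3.3. Optimality

No estimator improves on Theorem 1 by more than constants, for any class or censoring distribution.

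**Theorem 2.** *Assume (A1), and fix $\mathcal F$, $G$, $n\ge1$ and $\eta>0$. Let $\check\mu$ be any estimator, possibly randomized and possibly depending on $\mathcal F$, $G$ and $\eta$. Then there is a law $P$ for which*
$$
P\Big(\sup_{f\in\mathcal F}|\check\mu(f)-\mu(f)|\ge2^{-13}r_n(\eta)\Big)\ge\frac{e^{-\eta}}{64}.
$$

The proof is in Appendix A.4.

The two theorems identify the exact condition that replaces positivity. Let $\mathcal R_n^0$ be the complexity without censoring, that is, with $\pi\equiv1$. Let
$$
\lambda(u)=\sup\{|\partial f(x)|: f\in\mathcal F,\ x=(t,z,v),\ g(t)\le u\},\qquad \sup\emptyset=0 .
$$

**Corollary 3.** *Assume (A1). Then*
$$
\inf_{\check\mu}\sup_PE\sup_{f\in\mathcal F}|\check\mu(f)-\mu(f)|\ \asymp\ \sup_PE\sup_{f\in\mathcal F}|\tilde\mu_n(f)-\mu(f)|\ \asymp\ \mathcal R_n .
$$
*These quantities tend to zero if and only if $\mathcal R_n^0\to0$ and $\lambda(u)\to0$ as $u\downarrow0$.*

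For a single function, they identify the quantity that replaces the range in Hoeffding's inequality. With $0/0=0$, put
$$
M_f=\sup_{x,x'}\frac{|f(x)-f(x')|}{\sqrt{\pi(x,x')}} .
$$

**Corollary 4.** *Assume (A1). For all $P$, $n$ and $\eta$,*
$$
P\Big(|\tilde\mu_n(f)-\mu(f)|>100\,M_f\sqrt{\eta/n}\Big)\le4e^{-\eta}.
$$
*If some sequence of estimators satisfies this for all $P$, $n$ and $\eta$ with a constant $M$ in place of $100M_f$, then $M\ge2^{-15}M_f$.*

Both corollaries are proved in Appendix A.5.

### 3.4. Discussion

Theorem 2 of Goldberg (2019) has scale $\|f\|_\infty/(H_\tau\hat G(\tau-))$, where $H_\tau=P(U\ge\tau)$. The scale $M_f$ is at most $2\|f\|_\infty/\sqrt{G_\tau}$, and it can be finite when $G_\tau=0$. Two examples show that both ingredients of (1) matter. In each, $\tau=1$ and $C$ is uniform on $(0,1)$.

*The anchor cannot be moved.* Let $f(t,z)=(t-t_0)z$, with $z=\pm1$ and $0<t_0<1$. Then $M_f\le2$. Anchoring at $t_0$ gives back $\hat\mu_n$, which treats $z$ as a mark. When $z$ is a mark, the points $(1,1)$ and $(1,-1)$ have $\pi=0$, so $\omega(u)\ge2(1-t_0)$ for all $u$. By Theorem 2, this estimator is not even uniformly consistent.

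*The estimated weights cannot be replaced by the true ones.* Let $f(t)=\sqrt{1-t}$, so that $M_f\le1$. Let $T\equiv1-1/(nk^2)$ with $k\ge2$. With weights $\delta_i/(ng(T_i))$, the estimator (1) becomes $kn^{-1/2}\sum_i\delta_i$. Its error exceeds $k/(2\sqrt n)$ with probability at least $1-e^{-1/k^2}\ge1/(2k^2)$. Hence it satisfies no Hoeffding-type inequality.

## 4. Application to Empirical Risk Minimization

We return to the problem of Goldberg (2019, Section 4). A subject is $(T,Z,Y)$, independent of $C$. Let $\mathcal F$ be a class of predictors $f(t,z)$, and let $L\circ f=L(y,f(t,z))$ be a bounded loss. Put
$$
\mathcal E(f)=\mu(L\circ f)-\inf_{f'\in\mathcal F}\mu(L\circ f'),\qquad 
\mathcal D=\{L\circ f-L\circ f':f,f'\in\mathcal F\}.
$$

We compare two instances of the model of Section 2.

- In the *full scheme*, $(Z,Y)$ is always recorded and there is no mark.
- In the *reduced scheme*, $(Z,Y)$ is the mark, so a censored subject contributes only a censoring time.

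Write $r_n^{\rm full}(\eta)$ and $r_n^{\rm red}(\eta)$ for $r_n(\eta;\mathcal D)$ in the two schemes, and likewise for $\mathcal R_n(\mathcal D)$.

Goldberg's rule $f_n^C$ minimizes $\hat\mu_n(L\circ f)$ and uses only the reduced scheme. Let $\tilde f_n$ minimize $\tilde\mu_n(L\circ f)$. In the full scheme this criterion is
$$
\frac1n\sum_{i=1}^nL(Y_i,f(\tau,Z_i))+\sum_{i=1}^nW_i\big\{L(Y_i,f(T_i,Z_i))-L(Y_i,f(\tau,Z_i))\big\}.
$$
If a minimum is not attained, an $\epsilon$-minimizer adds $\epsilon$ to the upper bounds below.

Call the loss *symmetric* if $Y\in\{-1,1\}$ and $L(1,s)+L(-1,s)$ is constant over the values taken by the predictors. Examples are the zero-one, ramp and sigmoid losses, and the hinge and absolute losses for predictors in $[-1,1]$.

**Theorem 5.** *Assume (A1), and fix $\mathcal F$, $G$, $n\ge1$ and $\eta>0$.*

1. *In either scheme, for every bounded loss and every $P$,*
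$$P\big(\mathcal E(\tilde f_n)>65\,r_n(\eta;\mathcal D)\big)\le4e^{-\eta}.$$
2. *Let the loss be symmetric. In either scheme, for every rule $\check f$ with values in $\mathcal F$, possibly randomized and depending on $G$ and $\eta$, there is a law $P$ for which*
$$P\big(\mathcal E(\check f)\ge2^{-14}r_n(\eta;\mathcal D)\big)\ge e^{-\eta}/128.$$
3. *Let the loss be symmetric. For every $P$,*
$$P\big(\mathcal E(f_n^C)>65\,r_n^{\rm red}(\eta)\big)\le8e^{-\eta}.$$
4. *If $G_\tau>0$, then $r_n^{\rm full}(\eta)\le r_n^{\rm red}(\eta)\le4G_\tau^{-1/2}r_n^{\rm full}(\eta)$.*

The proof is in Appendix A.6.

This answers the question of the Introduction. For a symmetric loss, the covariates and responses of censored subjects are worth the factor $r_n^{\rm red}/r_n^{\rm full}$, up to universal constants. As in Corollary 3, the minimax expected excess risk in each scheme is of order $\mathcal R_n(\mathcal D)$.

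We now compute these quantities. For the rest of the section, $|f|\le1$ and $L(y,s)=1-ys$. This is the hinge loss, and for $\pm1$-valued predictors it is twice the zero-one loss. For a class $\mathcal H$, let
$$
\mathrm{Rad}_m(\mathcal H)=\sup_{x_1,\dots,x_m}E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\varepsilon_ih(x_i),
$$
and let $\partial\mathcal F=\{f(t,z)-f(\tau,z):f\in\mathcal F\}$.

**Corollary 6.** *Let $0<\gamma\le1$ and $m=\lceil n\gamma\rceil$. Then*
$$
\sup_{G:\,G_\tau\ge\gamma}\mathcal R_n^{\rm full}\asymp\mathrm{Rad}_n(\mathcal F)+\mathrm{Rad}_m(\partial\mathcal F),
\qquad
\sup_{G:\,G_\tau\ge\gamma}\mathcal R_n^{\rm red}\asymp\mathrm{Rad}_m(\mathcal F).
$$

So IPCW pays for the whole class at the reduced sample size $n\gamma$, although only its variation in time needs to be paid for at that size.

For example, let $\tau=1$ and $f=\{f_1(z)+f_2(t)\}/2$, where $z\in[0,1]^d$, $d\ge3$, and $f_1,f_2$ range over the 1-Lipschitz functions bounded by one. The two components have Rademacher complexities of order $m^{-1/d}$ and $m^{-1/2}$, with constants depending on $d$ (see, for example, von Luxburg and Bousquet, 2004). For $n\gamma\ge1$, the minimax rates in the full and reduced schemes are therefore
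$$
n^{-1/d}+(n\gamma)^{-1/2}\qquad\text{and}\qquad(n\gamma)^{-1/d}.
$$
With about $n^{2/d}$ fully followed subjects, the anchored rule attains the uncensored rate $n^{-1/d}$. The IPCW rule attains only $n^{-2/d^2}$.

For kernel classes the answer is explicit for each censoring distribution.

**Corollary 7.** *Let $\phi(t,z)$ be a measurable map into the unit sphere of a separable Hilbert space, and let $\mathcal F=\{\langle\theta,\phi\rangle:\|\theta\|\le1\}$. Put $\kappa(t)=\sup_z\|\phi(t,z)-\phi(\tau,z)\|$. For every $G$ and $1\le\eta\le n$,*
$$
r_n^{\rm full}(\eta)\asymp\sqrt{\frac\eta n}+\sup_t\kappa(t)\min\Big\{1,\sqrt{\frac{\eta}{ng(t)}}\Big\},
\qquad
r_n^{\rm red}(\eta)\asymp\min\Big\{1,\sqrt{\frac{\eta}{nG_\tau}}\Big\}.
$$

Both corollaries are proved in Appendix A.7.

Take $\tau=1$ and $g(t)=\gamma+(1-\gamma)(1-t)$, as under uniform staggered entry. For a Gaussian or Laplace kernel of fixed bandwidth, $\kappa(t)^2$ is at most a constant times $1-t$. The anchored rule then has rate $\sqrt{\eta/n}$ for every $\gamma\ge0$, while the IPCW rule has rate $\min\{1,\sqrt{\eta/(n\gamma)}\}$. Hence the factor $G_\tau^{-1/2}$ in Theorem 5 is attained. If instead $g(t)$ is of order $(1-t)^\alpha$ and $\kappa(t)$ is of order $(1-t)^\beta$, the minimax rate in the full scheme is $(\eta/n)^{\min\{1/2,\,\beta/\alpha\}}$.

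## 5. Concluding Remarks

Anchoring at the end of follow-up makes the IPCW estimator minimax, up to constants, for every bounded class and every censoring distribution. The numerical constants have not been optimized. The optimality is in the worst case over $P$, and we do not claim asymptotic efficiency at a fixed $P$. The anchored criterion has some negative weights, so it need not be convex when the loss is.

Two questions remain open. Our lower bound on the excess risk is for symmetric losses and for rules with values in the class; for strongly convex losses a localized complexity should be needed. The second question is whether a similar characterization holds when the censoring distribution depends on $Z$.

## Appendix A: Proofs

### A.1. Two Lemmas on Random Sums

For a finite signed measure $\Delta$ on $\mathcal X$, put $\|\Delta\|=\sup_{f\in\mathcal F}|\Delta(f)|$. Let $e_x$ be the unit mass at $x$. Let $\mathcal K(p)$ be the set of mixtures of measures $e_x-e_{x'}$ with $\pi(x,x')\le p$. By the definition of $\omega$,
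$$
\|\Delta\|\le\omega(u)\max\{1,\sqrt{p/u}\}\qquad\text{for }\Delta\in\mathcal K(p). \tag{2}
$$
Also, $\omega$ is nondecreasing, and $\omega(cu)\le\sqrt c\,\omega(u)$ for $c\ge1$.

**Lemma 8.** *For finitely many $b_j\ge0$ and $\Delta_j\in\mathcal K(p_j)$,*
$$
E\Big\|\sum_j\varepsilon_jb_j\Delta_j\Big\|\le4\mathcal R_n\max\Big\{\sum_jb_j,\ \Big(n\sum_jb_j^2p_j\Big)^{1/2}\Big\}.
$$
*In particular, $\omega(1/n)\le4\mathcal R_n$.*

*Proof.* By Jensen's inequality we may assume $\Delta_j=e_{x_j}-e_{x_j'}$. By homogeneity we may assume that the maximum equals one. Let $k_j=\max\{1,\lceil(nb_jp_j)^2\rceil\}$, so that
$$nb_jp_j\le\sqrt{k_j}\le1+nb_jp_j.$$
Repeat the $j$th pair $k_j$ times, each time with mass $a_j=b_j/(2\sqrt{k_j})$. Then $na_jp_j\le1$, and the total mass is at most $\frac12\sum_j(b_j+nb_j^2p_j)\le1$. This is a design. Hence
$$
\mathcal R_n\ge\tfrac12E\Big\|\sum_j\zeta_jb_j\Delta_j\Big\|,
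$$
where the $\zeta_j$ are independent and $\zeta_j$ is a sum of $k_j$ signs divided by $\sqrt{k_j}$.

Since $E\zeta_j^2=1$ and $E\zeta_j^4\le3$, Hölder's inequality gives $E|\zeta_j|\ge3^{-1/2}\ge1/2$. Write $\zeta_j=\varepsilon_j|\zeta_j|$ in law. Jensen's inequality given the signs, followed by the contraction principle, bounds the right-hand side below by $\frac14E\|\sum_j\varepsilon_jb_j\Delta_j\|$.

For the last assertion, take one pair and $b=\min\{1,(n\pi(x,x'))^{-1/2}\}$. ∎

The next lemma is the Poisson form of an inequality of Yurinskii (1974) and Pinelis and Sakhanenko (1986). Put $\psi(u)=e^u-1-u$.

**Lemma 9.** *Let $\Pi$ be a Poisson process with finite intensity $\nu$. Let $k$ be a measurable function whose values are signed measures, with $\|k\|$ bounded, and put $\Xi=\int k\,d(\Pi-\nu)$. For $\theta>0$,*
$$
\log Ee^{\theta\|\Xi\|}\le\theta E\|\Xi\|+\int\psi(\theta\|k\|)\,d\nu .
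$$

*Proof.* Write $\Pi$ as a sum of independent Poisson processes $\Pi_1,\dots,\Pi_m$ of intensity $\nu/m$. Put $\zeta_i=\int k\,d\Pi_i$, and let $E_i$ denote expectation given $\Pi_1,\dots,\Pi_i$. The variable $B_i=E_i(\|\Xi\|-\|\Xi-\zeta_i\|)$ satisfies $|B_i|\le\|\zeta_i\|$. Since $\Xi-\zeta_i$ does not involve $\Pi_i$,
$$\|\Xi\|-E\|\Xi\|=\sum_i(B_i-E_{i-1}B_i).$$
Using $\log y\le y-1$ and $\psi(u)\le\psi(|u|)$,
$$
\log E_{i-1}e^{\theta(B_i-E_{i-1}B_i)}\le E\psi\Big(\theta\int\|k\|\,d\Pi_i\Big)
=\exp\Big\{\frac1m\int(e^{\theta\|k\|}-1)\,d\nu\Big\}-1-\frac\theta m\int\|k\|\,d\nu .
$$
Apply this successively for $i=m,\dots,1$, and let $m\to\infty$. ∎

### A.2. A Poisson Representation

**Reduction to uniform failure times.** Let $F$ be the distribution function of $T$. Draw $T_i'$ uniformly from $[F(T_i-),F(T_i)]$, independently across subjects, and put $C_i'=F(C_i)$. Then $T_i'$ is uniform on $(0,1)$ and $T_i=F^{-1}(T_i')$ almost surely. Therefore $T_i\le C_j$ if and only if $T_i'\le C_j'$, and $T_i<T_j$ implies $T_i'<T_j'$.

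This change leaves the weights $W_i$ unchanged. Indeed, if $d$ failures are observed at $t$, they become consecutive failures with risk sets of sizes $N(t),\dots,N(t)-d+1$. Each receives weight $\hat S(t-)/N(t)$, and together they multiply $\hat S$ by $1-d/N(t)$.

In Appendices A.2 and A.3, $N$ and $\hat S$ refer to the primed data. Let $Q$ be the law of $(T',X)$, and put
$$
p(s)=P(C'\ge s),\qquad H(s)=(1-s)p(s),\qquad \rho(s)=\frac{\hat S(s)}{1-s},\qquad w(s)=\frac{\hat S(s-)}{N(s)},
$$
with $w=0$ when $N=0$. The functions $p$ and $H$ are nonincreasing and left-continuous. For $Q$-almost every $(s,x)$, the time coordinate $t$ of $x$ satisfies $g(t)=p(s)$. Let $J$ be the point process of the pairs $(T_i',X_i)$ with $\delta_i=1$.

**Two identities.** Put
$$
D(x)=e_x-e_{x^*},\qquad \bar D(s)=E[D(X)\mid T'>s],\qquad h(s,x)=D(x)-\bar D(s).
$$
Since $\pi(x,x^*)=g(t)$ and $p$ is nonincreasing,
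$$
D(x)\in\mathcal K(p(s))\quad\text{and}\quad\bar D(s)\in\mathcal K(p(s))\qquad\text{for $Q$-almost every }(s,x). \tag{3}
$$
This is where we use that the anchor is at $\tau$.

We have $d\hat S(s)=-w(s)J(ds,\mathcal X)$ and $d\bar D(s)=-(1-s)^{-1}\int_{\mathcal X}h(s,x)Q(ds,dx)$. Integration by parts gives, for $s<1$,
$$
\sum_{T_i'\le s}W_iD(X_i)+\hat S(s)\bar D(s)-\bar D(0)=\int_{u\le s}h(u,x)\{w(u)J-\rho(u-)Q\}(du,dx), \tag{4}
$$
$$
1-\rho(s)=\int_{u\le s}\frac1{1-u}\{w(u)J-\rho(u-)Q\}(du,dx). \tag{5}
$$
These are versions of the usual Kaplan–Meier martingale identities (Gill, 1983; Akritas, 2000).

**Stopping.** Suppose $n\ge16\eta$, and let $s_0=\sup\{s\in[0,1]:nH(s)\ge16\eta\}$. By left-continuity $nH(s_0)\ge16\eta$, so $s_0<1$. Monotonicity of $p$ then gives
$$
np(s)\ge16\eta\quad(s\le s_0),\qquad np(s)\le\frac{16\eta}{1-s_0}\quad(s>s_0). \tag{6}
$$
Let $I(s)$ be the indicator that $s\le s_0$ and that, for all $u\le s$,
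$$
\rho(u-)\le2\qquad\text{and}\qquad N(u)\ge nH(u)/2 .
$$
On $[0,s_0]\times\mathcal X$ define
$$
b(s)=\frac4{np(s)},\qquad \nu=\frac2bQ,\qquad \Gamma=I(s)\{w(s)J-\rho(s-)Q\}.
$$
When $I(s)=1$ we have $N(s)>0$ and $w(s)\le b(s)$.

**Lemma 10.** *On an extension of the probability space there is a Poisson process $\Pi$ with intensity $\nu$ such that, for every bounded measurable nonrandom function $k$,*
$$
\int k\,d\Gamma=E\Big[\int bk\,d(\Pi-\nu)\ \Big|\ (T_i',X_i,C_i)_{i\le n}\Big].
$$

The construction thins one point process and adds another, as in the super-thinning of Clements et al. (2012). Related convex comparisons for jump martingales appear in Klein et al. (2006).

*Proof.* Attach an independent uniform variable $\xi_i$ to subject $i$. Keep its point $(s,x)$ of $J$ if $s\le s_0$ and $\xi_i\le I(s)w(s)/b(s)$. Take also an independent Poisson process of triplets $(s,x,\xi)$ with intensity $\nu\otimes\mathrm{Unif}[0,1]$. Keep $(s,x)$ if $\xi\le1-I(s)\rho(s-)/2$. Let $\Pi$ consist of all kept points.

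Use the filtration that at time $s$ contains all the $C_i$, the triplets $(T_i',X_i,\xi_i)$ with $T_i'\le s$, and the auxiliary points up to time $s$. In particular, $Z_i$ is revealed only at time $T_i'$. The processes $N$, $\rho(\cdot-)$, $w$ and $I$ are predictable, and $J$ has compensator $N(s)(1-s)^{-1}Q$. The two families of kept points therefore have compensators
$$
\frac{I(s)\rho(s-)}{b(s)}Q\qquad\text{and}\qquad\frac{2-I(s)\rho(s-)}{b(s)}Q .
$$
Their sum is $\nu$. Almost surely no two points have the same time. A marked point process whose compensator is nonrandom and has no atoms in time is Poisson with that intensity (Watanabe's theorem; Jacod and Shiryaev, 2003, Theorem II.4.8). Hence $\Pi$ is Poisson with intensity $\nu$.

Given the subjects, the mean of $\int bk\,d\Pi$ is
$$\int Iwk\,dJ+\int_{s\le s_0}\{2-I(s)\rho(s-)\}k\,dQ.$$
Subtracting $\int bk\,d\nu=2\int_{s\le s_0}k\,dQ$ gives the claim. ∎

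### A.3. Proof of Theorem 1

Write $\omega=\omega(\eta/n)$. If $\omega=0$, every $f$ is constant and the error is zero. Assume $\omega>0$. The error $\tilde\mu_n-\mu$ is the signed measure $A_1+A_2$, where
$$
A_1=\frac1n\sum_ie_{X_i^*}-Ee_{X^*},\qquad A_2=\sum_iW_iD(X_i)-\bar D(0).
$$
If $n<16\eta$, then (2) gives $\|e_x-e_{x'}\|\le4\omega$ for all $x,x'$. Since $\sum_iW_i\le1$, the error is at most $12\omega$. From now on, $n\ge16\eta$.

**Step 1: the anchors.** Symmetrization with an independent copy of the sample produces designs with all masses equal to $1/n$. Hence $E\|A_1\|\le\mathcal R_n$. By (2), changing one subject changes $\|A_1\|$ by at most $\omega/\sqrt{n\eta}$. The bounded differences inequality gives
$$
P(\|A_1\|>\mathcal R_n+\omega)\le e^{-2\eta}. \tag{7}
$$

**Step 2: stopping before $s_0$ is unlikely.** Let $\Omega_1$ be the event that $N(u)<nH(u)/2$ for some $u\le s_0$. Put $m=nH(s_0)\ge16\eta$. The process $N(u)/(nH(u))$ is a left-continuous martingale in its own filtration, and $N(s_0)$ is binomial with mean $m$. As in Wellner (1978), Doob's inequality applied to $\exp\{-mN(u)/(2nH(u))\}$ gives
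$$
P(\Omega_1)\le e^{m/4}Ee^{-N(s_0)/2}\le\exp\{m(\tfrac14+e^{-1/2}-1)\}\le e^{-m/8}\le e^{-2\eta}.
$$

Let $\Omega_2=\{I(s_0)=0\}\setminus\Omega_1$. On $\Omega_2$, put $s_1=\inf\{u:\rho(u-)>2\}$. Left-continuity of $\rho(\cdot-)$ gives $I=\mathbf 1_{[0,s_1]}$, and right-continuity of $\rho$ gives $\rho(s_1)\ge2$. By (5), $\int(1-s)^{-1}d\Gamma\le-1$ on $\Omega_2$. Moreover,
$$
\int\frac{b^2}{(1-s)^2}\,d\nu=\int_0^{s_0}\frac{8\,ds}{np(s)(1-s)^2}\le\frac8{nH(s_0)}\le\frac1{2\eta}.
$$
Apply Lemma 10, Jensen's inequality, the Laplace functional of $\Pi$, and $\psi(-u)\le u^2/2$ for $u\ge0$:
$$
P(\Omega_2)\le e^{-2\eta}E\exp\Big\{-2\eta\int\frac b{1-s}\,d(\Pi-\nu)\Big\}\le\exp\Big\{-2\eta+\frac{(2\eta)^2}{2}\cdot\frac1{2\eta}\Big\}=e^{-\eta}.
$$
Therefore
$$
P(I(s_0)=0)\le2e^{-\eta}. \tag{8}
$$

**Step 3: failures up to $s_0$.** Put $\Xi=\int bh\,d(\Pi-\nu)$. Subtracting an independent copy of $\Pi$ shows that
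$$E\|\Xi\|\le E\Big\|\sum_j\varepsilon_jb(s_j)h(s_j,x_j)\Big\|,$$
where $(s_j,x_j)$ are the points of a Poisson process with intensity $2\nu$. For this process,
$$
E\sum_jb(s_j)\le4,\qquad E\,n\sum_jb(s_j)^2p(s_j)\le16 .
$$
By (3), Lemma 8 applies, given the points, to each of the two terms of $h$. Thus
$$E\|\Xi\|\le2\cdot4\mathcal R_n(4+4)=64\mathcal R_n.$$

By (2), (3) and (6), $\|h\|\le2\omega\sqrt{np/\eta}$ holds $\nu$-almost everywhere. Consequently
$$
b\|h\|\le\frac{8\omega}{\sqrt{np\eta}}\le\frac{2\omega}\eta,\qquad\int b^2\|h\|^2d\nu\le\frac{32\omega^2}\eta .
$$
Take $\theta=\eta/(2\omega)$, and note that $\psi(u)\le u^2$ on $[0,1]$. Lemma 10, Jensen's inequality and Lemma 9 give
$$
\log E\exp\Big\{\theta\Big\|\int h\,d\Gamma\Big\|\Big\}\le\log Ee^{\theta\|\Xi\|}\le64\theta\mathcal R_n+8\eta .
$$
By Markov's inequality,
$$
P\Big(\Big\|\int h\,d\Gamma\Big\|>64\mathcal R_n+18\omega\Big)\le e^{-\eta}. \tag{9}
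$$

**Step 4: failures after $s_0$.** On $\{I(s_0)=1\}$, identity (4) gives
$$
A_2-\int h\,d\Gamma=\sum_{T_i'>s_0}W_iD(X_i)-\hat S(s_0)\bar D(s_0).
$$
The weights in this sum total at most $\hat S(s_0)\le2(1-s_0)$. By (2) and (6), each $D(X_i)$ in the sum, and also $\bar D(s_0)$, has norm at most $4\omega/\sqrt{1-s_0}$. The right-hand side therefore has norm at most $16\omega$.

Combining this with (7), (8) and (9) proves the theorem. ∎

### A.4. Proof of Theorem 2

We may assume that some $f$ is nonconstant, so that $\mathcal R_n$ and $\omega(\eta/n)$ are positive. We give a hypercube construction of Assouad's type and a two-point construction. Both are reused in Appendix A.6.

A *coupling for the pair $(x,x')$* is a random pair $(X^+,X^-)$ with $\pi(X^+,X^-)=\pi(x,x')$. Denote its marginal laws by $P^+$ and $P^-$. In the present proof we take $(X^+,X^-)=(x,x')$.

**The complexity term.** Choose a design such that, with $\Delta_j=e_{x_j}-e_{x_j'}$ and independent uniform signs $\sigma_j$,
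$$
\Sigma=\sum_j\sigma_ja_j\Delta_j\qquad\text{satisfies}\qquad\Theta:=E\|\Sigma\|\ge\mathcal R_n/2 .
$$
The Khinchin–Kahane inequality gives $E\|\Sigma\|^2\le2\Theta^2$ (Latała and Oleszkiewicz, 1994). Fix a law $P_0$, let $q=2^{-8}$, and put
$$
P_\sigma=q\sum_ja_jP_j^{\sigma_j}+\Big(1-q\sum_ja_j\Big)P_0 .
$$

Generate the sample as follows. For each subject, independently of $\sigma$, draw a censoring time and a mixture component. In component $0$, draw the subject from $P_0$. In component $j$, draw $(X^+,X^-)$ from the $j$th coupling, and let the subject be $X^{\sigma_j}$. Call these variables, together with any randomization used by the estimator, the *draws*.

Let $B$ be the set of $j$ for which some subject in component $j$ has $O(X^+,C)\ne O(X^-,C)$. Then $B$ is determined by the draws, and
$$P(j\in B)\le nqa_j\pi(x_j,x_j')\le q.$$
The data are a function of the draws and of $(\sigma_j)_{j\in B}$.

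Split $\Sigma=\Sigma_B+\Sigma_{B^c}$. The design constraints give $n\sum_{j\in B}a_j^2\pi(x_j,x_j')\le\sum_{j\in B}a_j\le1$. By Lemma 8, applied given $B$,
$$
E\|\Sigma_B\|\le4\mathcal R_nE\Big(\sum_{j\in B}a_j\Big)^{1/2}\le4\sqrt q\,\mathcal R_n\le\Theta/2 . \tag{10}
$$
Hence $E\|\Sigma_{B^c}\|\ge\Theta/2$. Also $E\|\Sigma_{B^c}\|^2\le E\|\Sigma\|^2\le2\Theta^2$ by Jensen's inequality. The Paley–Zygmund inequality gives
$$P(\|\Sigma_{B^c}\|\ge\Theta/4)\ge1/32.$$

Let $\sigma'$ be obtained from $\sigma$ by reversing the signs outside $B$. This changes neither the data nor the joint law of the signs and the draws, while $P_\sigma-P_{\sigma'}=q\Sigma_{B^c}$. So, with probability at least $1/32$, the estimate is at distance at least $q\Theta/8$ from $P_\sigma$ or from $P_{\sigma'}$. These two events have equal probability. Thus, for some fixed $\sigma$, the error is at least $2^{-12}\mathcal R_n$ with $P_\sigma$-probability at least $1/64$.

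**The modulus term.** Write $\omega=\omega(\eta/n)$. For a pair $(x,x')$, put
$$\Delta=e_x-e_{x'},\qquad\pi=\pi(x,x'),\qquad\vartheta=\tfrac12\min\{1,\sqrt{\eta/(n\pi)}\}.$$
Choose the pair so that $\vartheta\|\Delta\|\ge\omega/4$, and let
$$
P_\pm=\frac{1\pm\vartheta}2P^++\frac{1\mp\vartheta}2P^- .
$$
Given the coupled pair and $C$, the two laws of a record coincide unless $O(X^+,C)\ne O(X^-,C)$. This has probability at most $\pi$. When it occurs, the conditional Kullback–Leibler divergence is $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$. By convexity, the divergence between the two laws of the sample is at most $4n\pi\vartheta^2\le\eta$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives, for every event $A$ determined by the data and the randomization,
$$
P_+(A)+P_-(A^c)\ge e^{-\eta}/2 . \tag{11}
$$
Here $\|P_+-P_-\|=\vartheta\|\Delta\|\ge\omega/4$. Take $A$ to be the event that the estimate is at distance at least $\omega/8$ from $P_+$. Then, under one of the two laws, the error is at least $\omega/8$ with probability at least $e^{-\eta}/4$.

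Since $\max\{2^{-12}\mathcal R_n,\omega/8\}\ge2^{-13}r_n(\eta)$, the theorem follows. ∎

### A.5. Proofs of Corollaries 3 and 4

*Corollary 3.* For $\eta\ge1$, Lemma 8 gives $\omega(\eta/n)\le4\sqrt\eta\,\mathcal R_n$. Integrating the tail in Theorem 1 bounds the expected error of $\tilde\mu_n$ by a constant times $\mathcal R_n$. Theorem 2 with $\eta=1$ gives the lower bound.

For the second assertion, we show that for $1/n\le u<1$,
$$
\max\{\mathcal R_n^0,\ \lambda(1/n)/4\}\le\mathcal R_n\le2\lambda(u)+\mathcal R^0_{\lfloor nu\rfloor}.
$$
Every uncensored design is a design, and $\lambda(1/n)\le\omega(1/n)\le4\mathcal R_n$. This proves the left inequality.

For the right inequality, split a design in two. A pair with $\pi\le u$ has a common anchor, and $g\le u$ at both of its times. Such pairs contribute at most $2\lambda(u)$ in total. The other pairs have masses at most $1/(nu)$, so they form an uncensored design for sample size $\lfloor nu\rfloor$. Now let $n\to\infty$, and then $u\downarrow0$. ∎

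*Corollary 4.* Suppose that $\|\cdot\|$ is a Hilbert seminorm, as it is for a single function. For any design, $a_j\le\min\{1,1/(n\pi(x_j,x_j'))\}$, and so
$$
E\Big\|\sum_j\varepsilon_ja_j\Delta_j\Big\|^2=\sum_ja_j\cdot a_j\|\Delta_j\|^2\le\omega(1/n)^2 .
$$
Hence, for Hilbert seminorms,
$$
\mathcal R_n\le\omega(1/n). \tag{12}
$$
Since $\omega(u)\le M_f\sqrt u$, Theorem 1 gives the inequality for $\eta\ge1$. For $\eta<1$ it is trivial.

For the converse, compare the assumed inequality at $\eta=7$ with Theorem 2 at $\eta=1$. Because $4e^{-7}<e^{-1}/64$, we must have $2^{-13}\omega(1/n)\le M\sqrt{7/n}$. Finally, $\sqrt n\,\omega(1/n)\uparrow M_f$ as $n\to\infty$. ∎

### A.6. Proof of Theorem 5

Here $\|\cdot\|$, $\mathcal R_n$ and $\omega$ refer to $\mathcal D$.

*Part 1.* Since $\tilde f_n$ minimizes $\tilde\mu_n(L\circ f)$, we have $\mathcal E(\tilde f_n)\le\|\tilde\mu_n-\mu\|$. Apply Theorem 1.

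*Part 2.* We may assume $r_n(\eta;\mathcal D)>0$. Let $L(1,s)+L(-1,s)=2c$ and put $h_f=c-L\circ f$. Let $\bar x$ be the point $x$ with its response reversed. Then $h_f(\bar x)=-h_f(x)$, and $\pi(\bar x',\bar x)=\pi(x,x')$ in both schemes. For every signed measure $\Delta$,
$$
\|\Delta\|=\sup_f\Delta(h_f)+\sup_f\{-\Delta(h_f)\}. \tag{13}
$$

Use the constructions of Appendix A.4 with a different coupling: $(X^+,X^-)$ equals $(x,x')$ or $(\bar x',\bar x)$, each with probability $1/2$. Then $P^\pm(h_f)=\pm\frac12(e_x-e_{x'})(h_f)$. Take $P_0=\frac12(e_{x_0}+e_{\bar x_0})$ for any $x_0$, so that $P_0(h_f)=0$.

In the hypercube construction, $P_\sigma(h_f)=\frac q2\Sigma(h_f)$. The excess risk of $\check f$ is therefore $\frac q2\Lambda$, where
$$
\Lambda=\sup_f\Sigma(h_f)-\Sigma(h_{\check f}),\qquad0\le\Lambda\le\|\Sigma\| .
$$
By (13) and the symmetry of the signs, $E\sup_f\Sigma(h_f)=\Theta/2$. Given the draws and the signs in $B$, the rule $\check f$ is fixed and the other signs are centered. By (13) and (10),
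$$
E\,\Sigma(h_{\check f})=E\,\Sigma_B(h_{\check f})\le E\sup_f\Sigma_B(h_f)=\tfrac12E\|\Sigma_B\|\le\Theta/4 .
$$
Thus $E\Lambda\ge\Theta/4$ and $E\Lambda^2\le2\Theta^2$. By Paley–Zygmund, $P(\Lambda\ge\Theta/8)\ge1/128$. So, for some $\sigma$, the excess risk is at least $2^{-13}\mathcal R_n$ with $P_\sigma$-probability at least $1/128$.

In the two-point construction, $P_\pm(h_f)=\pm\frac\vartheta2\Delta(h_f)$. By (13), the excess risks of any $f$ under $P_+$ and $P_-$ sum to $\frac\vartheta2\|\Delta\|\ge\omega(\eta/n)/8$. By (11), under one of these laws the excess risk of $\check f$ is at least $\omega(\eta/n)/16$ with probability at least $e^{-\eta}/4$. The larger of the two thresholds is at least $2^{-14}r_n(\eta;\mathcal D)$.

*Part 3.* In the reduced scheme all subjects have the same anchor $x^*$, and
$$\tilde\mu_n(k)=\hat\mu_n(k)+\Big(1-\sum_iW_i\Big)k(x^*).$$
Every $k\in\mathcal D$ changes sign when the response is reversed. Hence, on $\mathcal D$, $\hat\mu_n$ is the average of the two anchored estimators with anchors $(\tau,z_0,1)$ and $(\tau,z_0,-1)$. Apply Theorem 1 to each, and argue as in Part 1.

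*Part 4.* We have $G_\tau\pi^{\rm full}\le\pi^{\rm red}\le\pi^{\rm full}$. Both $\mathcal R_n$ and $\omega$ are nonincreasing in $\pi$, which gives the first inequality. Also $\omega^{\rm red}\le G_\tau^{-1/2}\omega^{\rm full}$. A reduced design satisfies $n\sum_ja_j^2\pi^{\rm full}(x_j,x_j')\le1/G_\tau$, so Lemma 8 gives $\mathcal R_n^{\rm red}\le4G_\tau^{-1/2}\mathcal R_n^{\rm full}$. ∎

### A.7. Proofs of Corollaries 6 and 7

*Corollary 6.* For any class $\mathcal H$ and integer $m\ge1$,
$$
\sup\Big\{E\sup_{h\in\mathcal H}\sum_j\varepsilon_ja_jh(x_j):\ 0\le a_j\le\frac1m,\ \sum_ja_j\le1\Big\}=\mathrm{Rad}_m(\mathcal H), \tag{14}
$$
where the supremum is also over the points $x_j$. Indeed, the expectation is convex in $(a_j)$. A vertex of the constraint set has at most $m$ nonzero coordinates, all equal to $1/m$. Adding further centered terms cannot decrease the expectation.

Both suprema in the corollary are attained when $g\equiv\gamma$, that is, when $C=\tau$ with probability $\gamma$ and $C=0$ otherwise. By (13), the value of a design is
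$$
2E\sup_f\sum_j\varepsilon_ja_j\{y_jf(t_j,z_j)-y_j'f(t_j',z_j')\}.
$$
Every mass is at most $\min\{1,1/(n\gamma)\}\le2/m$.

In the full scheme, pairs with $(z_j,y_j)\ne(z_j',y_j')$ have mass at most $1/n$. By (14), they contribute at most $4\,\mathrm{Rad}_n(\mathcal F)$. For the other pairs, the term in braces is $y_j\{\partial f(t_j,z_j)-\partial f(t_j',z_j)\}$, so they contribute at most $8\,\mathrm{Rad}_m(\partial\mathcal F)$. For the lower bounds, use $n$ pairs of the form $((t,z,1),(t,z,-1))$ with mass $1/n$, or $m$ pairs of the form $((t,z,1),(\tau,z,1))$ with mass $1/m$.

In the reduced scheme, (14) gives the upper bound $8\,\mathrm{Rad}_m(\mathcal F)$. For the lower bound, use $m$ pairs of the form $((t,z,1),(t,z,-1))$ with mass $1/m$. ∎

*Corollary 7.* The seminorm of $\mathcal D$ is $\|\Delta\|=2\|\int y\phi\,d\Delta\|$, which is a Hilbert seminorm. By (12), $r_n(\eta;\mathcal D)\asymp\omega(u)$ with $u=\eta/n\le1$.

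In the reduced scheme, $\pi\ge G_\tau$ and $\|e_x-e_{x'}\|\le4$. Both are equalities for the pair $(\tau,z,\pm1)$. Hence $\omega(u)=4\min\{1,\sqrt{u/G_\tau}\}$.

In the full scheme, the supremum over pairs with different $(z,y)$ is $4\sqrt u$. A pair with the same $(z,y)$ and times $t\le t'$ has norm at most $2\kappa(t)+2\kappa(t')$, and $\pi=g(t)\ge g(t')$. The supremum over such pairs is therefore at most $4\sup_t\kappa(t)\min\{1,\sqrt{u/g(t)}\}$. Taking $t'=\tau$ shows that it is at least half of this. ∎
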